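# The Sample Cost of Model-Free, Monotone Invariant Screening of Covariate Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for model-free screening usually require a regularity condition and a minimal marginal signal. We ask what is possible without either. Suppose that a rank test designed with knowledge of the joint law can detect the dependence between a response and a group of $s$ covariates from $m$ observations. For fixed $s$, we construct one nearly linear time rank test that detects every such dependence from $m^\kappa$ observations, up to logarithmic factors, where
$$\kappa=\min\{1+(3s+b)/4,\ (4+2s+b)/3\}.$$
Here $b=d$ for an arbitrary response of dimension $d\le s$. For $s\ge2$, we have $b=1/2$ for a continuous scalar response and $b=0$ for a binary response. The covariates may be dependent, tied or singular. In each setting, no test that is valid under all independent laws attains a smaller exponent. With a data-adaptive threshold and a further logarithmic factor, the test retains all such groups with high probability. It also controls, in finite samples, the false discovery rate for groups that are independent of the response.

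## 1. Introduction

Feature screening removes most covariates before a model is fitted (Fan and Lv, 2008). Deng and Zhang (2022) ask that it be model-free, monotone invariant and computationally efficient, with a threshold that controls the false discovery rate (FDR). They combine a sliced version of the coefficient of Chatterjee (2021) with the rule of Benjamini and Yekutieli (2001).

Their sure screening theorem assumes a bound on the variation of the conditional distributions and a minimal marginal signal. The second assumption excludes covariates that act only through interactions. Their FDR theorem is asymptotic, as is the recent one of Cheng, Li and Ke (2026).

This leaves a basic question open: *how much does one lose by not knowing the model?* Without an invariance requirement the loss is unbounded, since no test is uniformly consistent against alternatives separated only in total variation (Zhang, 2019). The usual remedy is to assume smoothness (Berrett, Kontoyiannis and Samworth, 2021).

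We show that monotone invariance is itself a remedy. We compare a model-free test with the best monotone invariant test that knows the law. The loss is then polynomial, and we determine its exponent.

| Response | $s=1$ | $s=2$ | $s=3$ | $s\ge5$ |
|---|---|---|---|---|
| arbitrary scalar | $2$ | $11/4$ | $7/2$ | $(2s+5)/3$ |
| continuous scalar | not determined here | $21/8$ | $27/8$ | $(4s+9)/6$ |
| binary | not determined here | $5/2$ | $13/4$ | $(2s+4)/3$ |

The closest earlier work is on competitive testing of discrete distributions. Acharya et al. (2012) compare with an oracle that is invariant under all relabelings. For closeness testing they obtain an upper exponent $3/2$ and a lower exponent $7/6$. Blanc, Canonne and Waingarten (2025) obtain a polylogarithmic loss for uniformity testing, and ask about problems with other symmetries. We borrow this benchmark. We have not found a published counterpart for rank tests.

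Our discrete tools are also borrowed. Grouping cells by mass comes from Batu et al. (2001), and quadratic testing from Chan et al. (2014). Hiding rare cells among heavier ones, and the resulting powers $2/3$ and $3/4$, appear in Diakonikolas and Kane (2016) and Daskalakis, Kamath and Wright (2018). Multiscale scans for dependence appear in Gorsky and Ma (2022).

The new part is to determine how much ranks can see. Direct discretization needs about $m^2$ slices per coordinate to preserve the ranks of $m$ observations. We show that about $m$ random slices suffice. Dependence among the covariates can make all of them visible to a rank test. A continuous scalar response, however, counts as only $\sqrt m$ slices.

Section 2 presents the test and its optimality. Section 3 gives the screening procedure, and Section 4 concludes. All proofs are in the Supplement.

## 2. A Model-Free, Monotone Invariant and Efficient Test

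### 2.1 A general framework

Let $(X,Y)$ have law $\mu$, where $X\in\mathbb R^s$, and put $\lambda=\mu_X\otimes\mu_Y$. A *rank test* uses only the outcomes $<,=,>$ of comparisons within each coordinate. Equivalently, it is invariant under strictly increasing transformations of the coordinates.

Define the *oracle sample size* $m(\mu)$ as the least $m$ for which some rank test $\psi$ satisfies
$$E_{\lambda^m}\psi\le1/4,\qquad E_{\mu^m}\psi\ge3/4 .$$
The test $\psi$ may depend on $\mu$ and may take unlimited time. Thus $m(\mu)\le m$ is necessary for any monotone invariant method to succeed with $m$ observations.

We consider three settings. In all of them the law of $X$ is arbitrary.

- **(R1)** $Y\in\mathbb R^d$ is arbitrary, with $1\le d\le s$. Put $b=d$.
- **(R2)** $s\ge2$, and $Y$ is scalar with a continuous distribution function. Put $b=1/2$.
- **(R3)** $s\ge2$, and $Y$ is binary. Put $b=0$.

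For $d>s$, exchange $X$ and $Y$ in (R1). In each setting let
$$\kappa=\min\Big\{1+\frac{3s+b}{4},\ \frac{4+2s+b}{3}\Big\}\ \ge2. \tag{1}$$
Constants depend only on $s$ and the setting.

### 2.2 The test

Let $N$ be a large power of $4$. Put $L=\log N$ and $n_0=\lceil N^\kappa\rceil$, and let $C_0$ be a large integer. Each step uses fresh observations.

**Step 1 (grid).** Put $\ell=\lceil C_0L\rceil$ and sort $N^2\ell-1$ observations in each coordinate. For $r=1,1/2,\ldots,N^{-2}$, cut the line at the order statistics whose indices are multiples of $rN^2\ell$. The *slices of level $r$* are the cut points, taken as singletons, and the remaining open intervals.

Call the grid *regular* if every open slice of level $r$ has probability at most $2r$, and at least $r/2$ when the coordinate is continuous.

**Step 2 (cells).** Take $N-1$ observations as *pilots*. In each coordinate, start at level $1/N$. Keep a slice if it is a singleton, contains no pilot, or has the last level $N^{-2}$. Otherwise replace it by its subslices at the next level and repeat.

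This leaves $O(NL)$ slices per coordinate. Their products partition the range of $X$, and the range of $Y$, into *cells*.

**Step 3 (blocks).** Estimate the probability of each $X$-cell and each $Y$-cell by its frequency $\hat\pi$ among $n_0\ell$ observations. On each side, form the following buckets.

- The *light* bucket contains the cells with $\hat\pi\le1/n_0$. It has $\rho=2/n_0$.
- For $j\ge1$, bucket $j$ contains the cells with $2^{j-1}<n_0\hat\pi\le2^j$. It has $\rho=2^{j+1}/n_0$.

In (R2), use different $Y$-buckets. For each open slice $I$ of level $w$ and each level $r\le w$, the open level-$r$ slices in $I$ form a bucket with $\rho=2r$.

A *block* is the product of an $X$-bucket $\mathcal K$ and a $Y$-bucket $\mathcal K'$. Put
$$\beta(\mathcal K)=\min\{\rho|\mathcal K|^{1/2},\rho^{1/2}\},\qquad
\theta=\beta(\mathcal K)\beta(\mathcal K')/n_0+1/n_0^2 .$$

**Step 4 (scan).** Let $\zeta$ be the vector of cell indicators of $(X,Y)$ in the block, minus that of $(X,Y')$, where $Y'$ comes from another observation. Let $Z$ be the inner product of two independent averages, each of $C_0n_0$ copies of $\zeta$. Reject if, for some block, the median of $\ell$ independent copies of $Z$ exceeds $\theta/2$.

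All blocks use the same data, so this rank test needs $O(N^\kappa L)$ observations. Only occupied cells are stored, and each observation enters $O(L^2)$ blocks. The running time is therefore linear up to logarithmic factors.

### 2.3 The optimal exponent

**Theorem 1.** *In each of (R1)–(R3) there is a constant $C$ with the following property. If $m\ge3$ and $n\ge Cm^\kappa(\log m)^C$, then $N$ can be chosen so that the test uses at most $n$ observations and:*

*(a) it rejects with probability at most $0.01$ whenever $X$ and $Y$ are independent;*

*(b) it rejects with probability at least $0.8$ whenever $m(\mu)\le m$.*

**Theorem 2.** *In each of (R1)–(R3) there is a constant $c>0$ with the following property. Let $m$ be large and $n\le cm^\kappa(\log m)^{-s}$. Suppose a test on $n$ observations has level $\alpha$ under all independent laws in the setting. Then its power is at most $\alpha+0.1$ at some $\mu$ in the setting with $m(\mu)\le m$. For $s\ge2$, this remains true when all covariates are required to have continuous marginals.*

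Theorem 2 covers tests that are neither invariant nor efficient. Hence those two requirements do not increase the exponent.

## 3. Feature Screening with a Data-adaptive Threshold

Let $\mathbf x\in\mathbb R^p$, and let $\mathcal G$ be a family of groups of $s$ covariates. Write $\mu_G$ for the law of $(\mathbf x_G,Y)$. Selecting $G$ is a false discovery if $\mathbf x_G$ is independent of $Y$.

Given $q,\delta\in(0,1/2]$, split the sample into $J=\lceil6\log\{|\mathcal G|/(q\delta)\}\rceil$ parts. Apply the test to each group on each part. If $G$ is rejected $V_G$ times, let $P_G$ be the probability that a $\mathrm{Bin}(J,0.01)$ variable is at least $V_G$. Select groups by applying the Benjamini–Yekutieli rule at level $q$ to these p-values.

**Theorem 3.** *Assume one of (R1)–(R3), and allow any law for $\mathbf x$. Let $m\ge3$ and, for a sufficiently large constant $C$,*
$$n\ge Cm^\kappa(\log m)^C\log\{|\mathcal G|/(q\delta)\}.$$

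*(a) Sure screening. With probability at least $1-\delta$, every group with $m(\mu_G)\le m$ is selected.*

*(b) FDR control. The FDR is at most $q$.*

*(c) Optimality. For fixed nonempty $\mathcal G$ and $q,\delta\le1/4$, no procedure satisfies (a) and (b) for all laws and all large $m$ with a smaller exponent in place of $\kappa$.*

If $\mathcal G$ contains all groups of size $s$, the dimension enters the sample size only through $\log p$. No marginal signal is needed. For example, let $Y=X_1+X_2 \bmod 1$ with independent uniform covariates. Every marginal dependence measure vanishes, but the pair $\{1,2\}$ has a fixed finite oracle sample size.

## 4. Concluding Remarks

Relative to monotone invariant methods that know the law, model-free screening has a polynomial cost, with exponent (1). Regularity conditions are not needed to obtain a guarantee. They serve to reduce this cost.

The results have limits. For $s=1$ with a continuous or binary response, we prove only the upper exponent $2$ inherited from (R1). The logarithmic factors are not optimized, and we have not studied the test numerically. Scanning all groups takes time proportional to $p^s$. Finally, the FDR statement concerns independence of a group from the response, not conditional independence given the other covariates.

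---

# Supplement

We write $u\lesssim v$ if $u\le CL^Cv$ for a constant $C$. Put $\Delta=\mu-\lambda$, and write $\pi_c$ for the probability of an $X$-cell $c$.

## A. Proof of Theorem 1

It suffices to prove (a) for large $N$, and (b) when $m\le N/L^{C_1}$ for a large constant $C_1$.

Put $A=N^s$, $B=N^b$ and $\beta_0=\min(\sqrt A/n_0,n_0^{-1/2})$. There are $\lesssim A$ cells for $X$. In (R1) and (R3) there are $\lesssim B$ cells for $Y$. From (1) and $b\le s$,
$$A\sqrt B\,\beta_0/n_0\le N^{-2},\qquad \sqrt{AB}/n_0\le N^{-1},\qquad B\le n_0. \tag{A.1}$$

**Step 1. What acceptance certifies.** Apply the quantile transformation, Chernoff bounds and a union bound. For large $C_0$, the grid is regular with probability at least $0.999$. Likewise, given the cells, the buckets are *accurate* with probability at least $0.999$. This means that all cell probabilities are at most $\rho$, and are at least $\rho/8$ outside the light buckets.

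Assume both events and fix a block. Regard $\mu,\lambda,\Delta$ as vectors on its cells, and put $v=\|\Delta\|_2$. We have
$$E\zeta=\Delta,\qquad \operatorname{cov}\zeta\preceq2\operatorname{diag}(\mu+\lambda),\qquad \|\lambda\|_2\le\beta(\mathcal K)\beta(\mathcal K').$$
Hence $EZ=v^2$ and
$$\operatorname{var}Z\le4\xi v^2+4\xi^2,\qquad \xi=\frac{v+2\|\lambda\|_2}{C_0n_0}\le\frac{v^2+3\theta}{C_0}.$$
By Chebyshev's inequality, $|Z-v^2|\le(v^2+\theta)/4$ with probability at least $0.9$. There are polynomially many blocks, so all medians satisfy this inequality with probability at least $0.999$.

Taking $v=0$ proves (a). On the same event, acceptance implies
$$\|\Delta\|_2^2\le\theta\quad\text{on every block.} \tag{A.2}$$

To prove (b), fix a regular grid and suppose that the conditional probability of acceptance exceeds $0.1$. We derive a contradiction.

Call the pilots *quiet* if (A.2) holds for some accurate choice of buckets. They are quiet with probability at least $0.09$. By Lemma 1(b), for each sum $e$ of the form considered there,
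$$Ne\lesssim u\text{ for quiet pilots}\quad\Longrightarrow\quad N\,Ee\lesssim u+\Lambda. \tag{A.3}$$

**Step 2. Amplifying the oracle.** Take a majority vote of $J=\lceil L^{C_2}\rceil$ independent oracle tests. This gives a rank test $\psi$ on $M=mJ$ observations with both error probabilities at most $\exp(-J/8)$. We choose $C_2$ large first and $C_1$ afterwards. Thus $M/N$ can be made smaller than any fixed power of $1/L$.

Draw $N$ observations and apply $\psi$ to a random subset $T$ of size $M$. The *box* of an observation is its cell when the other $N-1$ observations serve as pilots.

In one coordinate, the sides of two boxes are disjoint, or are the same singleton, or are the same open slice of the last level. Call the third case a *collision*. Without collisions, the boxes determine the ranks. A collision within $T$ has probability $O(M^2/N^2)$.

**Step 3. Settings (R1) and (R3).** For quiet pilots, we bound $H=\sum(\sqrt\mu-\sqrt\lambda)^2$ on each block.

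If $1/n_0^2$ is the larger term in $\theta$, then $H\le\|\Delta\|_1\lesssim\sqrt{AB}/n_0$. Suppose the other term is larger. If neither bucket is light, then $H\le\sum\Delta^2/\lambda\lesssim\sqrt{AB}/n_0$. In the remaining cases, use
$$H^2\le\|\Delta\|_1^2\le2\,|\mathcal K|\beta(\mathcal K)\,|\mathcal K'|\beta(\mathcal K')/n_0 .$$
The factors satisfy the following bounds.

- A bucket that is not light has $|\mathcal K|\beta(\mathcal K)\le8|\mathcal K|^{1/2}$.
- The light $X$-bucket has $|\mathcal K|\beta(\mathcal K)\lesssim A\beta_0$.
- The light $Y$-bucket has $|\mathcal K'|\beta(\mathcal K')\lesssim\min(B\beta_0,\sqrt B)$.

Since $B\le A$, we obtain $H^2\lesssim A\sqrt B\beta_0/n_0$. By (A.1), $H\lesssim1/N$ in every case.

Sum over the $O(L^2)$ blocks and apply (A.3) with $\nu=(\mu+\lambda)/2$ and $\Lambda=2$. This gives
$$N\,E\sum_{\text{all cells}}(\sqrt\mu-\sqrt\lambda)^2\lesssim1 .$$

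By Lemma 1(a), the likelihood ratio of the boxes $Q_1,\ldots,Q_N$ is $\prod_i\mu(Q_i)/\lambda(Q_i)$. The Kullback–Leibler divergence between their laws under $\mu^N$ and $\lambda^N$ is therefore exactly
$$\mathrm{KL}=N\,E\sum_{\text{all cells}}\mu\log(\mu/\lambda).$$
In the row of an $X$-cell $c$ we have $\mu/\lambda\le1/\pi_c$. Rows with $\pi_c<N^{-s-2}$ thus contribute $\lesssim N^{-2}$ to the sum. On the other rows use
$$\mu\log(\mu/\lambda)-\mu+\lambda\le C\{1+\log_+(\mu/\lambda)\}(\sqrt\mu-\sqrt\lambda)^2 .$$
It follows that $\mathrm{KL}\lesssim1$.

Now set $\psi$ to zero when $T$ contains a collision. The result is a function of $T$ and the boxes, with level at most $\exp(-J/8)$ and power at least $1/2$. Data processing gives $\mathrm{KL}\ge J/16-\log2$. This is a contradiction for large $C_2$.

**Step 4. Setting (R2).** We may take $Y$ uniform on $[0,1]$. Boxes now refer to $X$ alone.

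*Step 4.1. Truncation.* For an $X$-cell $c$ of positive probability, let $f_{c,r}$ be the density obtained by averaging the law of $Y$ given $X\in c$ over the slices of level $r$. This is a martingale as $r$ decreases. Put
$$x=r\sqrt N,\qquad \tau_r=2\max(1,x^{-1/2}).$$
Stop the martingale when it first exceeds $\tau_r$, and call the result $\tilde f_{c,r}$. A slice is at most eight times as long as each of its open children, so $\tilde f_{c,r}\le8\tau_r$.

For $r\le N^{-1/2}$ and an open slice $I$ of level $w\ge r$, define
$$\chi_c(I,r)=\int_I(f_{c,r}-1)^2,\qquad \tilde\chi_c(I,r)=\int_I(\tilde f_{c,r}-1)^2 .$$
Since $\int_I\tilde f_{c,r}\le16w\tau_w$,
$$\tilde\chi_c(I,r)\le\Lambda:=Cx^{-1/2}(w+w^{1/2}N^{-1/4})\le2C(w/x)^{1/2}. \tag{A.4}$$

*Step 4.2. Local bounds.* For quiet pilots, (A.2) gives, for each $X$-bucket,
$$\sum_{c\in\mathcal K}\pi_c^2\chi_c(I,r)\lesssim\frac{\beta(\mathcal K)\sqrt{w/r}}{n_0}+\frac1{n_0^2r}. \tag{A.5}$$

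The same bound holds for $\tilde\chi_c$. Indeed, $(\tilde f_{c,r}-1)^2\le\sum_{r'\ge r}(f_{c,r'}-1)^2$. By Jensen's inequality, a term with $r'\le w$ has integral over $I$ at most $\chi_c(I,r)$. A term with $r'>w$ has integral at most $(4w/r')\chi_c(I',r)$, where $I'$ is the level-$r'$ slice containing $I$. Apply (A.5) to each term.

Now let $y_c\in[0,\Lambda]$ be any numbers satisfying (A.5) in place of $\chi_c$. If the bucket is not light and the first term of (A.5) dominates, use $\pi_c\ge\rho/8$. Otherwise use $\sum\pi_cy_c\le(|\mathcal K|\Lambda\sum\pi_c^2y_c)^{1/2}$. Summing over buckets,
$$\sum_c\pi_cy_c\lesssim\frac{\sqrt{Aw/r}}{n_0}+\Big(\frac{\Lambda A\beta_0}{n_0}\Big)^{1/2}\Big(\frac wr\Big)^{1/4}+\frac{\sqrt{\Lambda A/r}}{n_0}.$$
Here $A\beta_0/n_0\le N^{-9/4}$ by (A.1), and $\sqrt A/n_0\le N^{-13/8}$ because $s\ge2$. Therefore
$$N\sum_c\pi_cy_c\lesssim(w/x)^{1/2}+\Lambda^{1/2}(w/x)^{1/4}+N^{-3/8}(\Lambda/x)^{1/2}.$$
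By (A.4) and $x\ge N^{-3/2}$, the right side is at most a constant times
$$\mathcal E(w,r):=x^{-1/2}\{w^{1/2}+N^{-1/2}(w/x)^{1/4}\}. \tag{A.6}$$
Also $\Lambda\lesssim\mathcal E(w,r)$. So (A.3) gives $N\,E\sum_c\pi_cy_c\lesssim\mathcal E(w,r)$ for each of the following two choices of $y_c$.

First take $y_c=\tilde\chi_c(I,r)$, and let $c_1,\ldots,c_N$ be the boxes. Lemma 1(c) and a union bound show that, with probability at least $0.99$,
$$\sum_{i=1}^N\tilde\chi_{c_i}(I,r)\lesssim\mathcal E(w,r)\quad\text{for all }(I,r)\text{ as above}. \tag{A.7}$$

Next take $I=[0,1]$ and $y_c=\min\{\tau_r,\chi_c(I,r)\}$. Since $\tau_r\ge2$,
$$\int f_{c,r}1(f_{c,r}>\tau_r)\le4y_c/\tau_r,$$
while $\mathcal E(1,r)\le\tau_r$. At levels $r>N^{-1/2}$, Jensen's inequality bounds this integral by the right side at level $N^{-1/2}$. Summing over levels, the probability that $Y_i$ lies in a slice where the martingale of $c_i$ was stopped is $\lesssim1/N$.

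*Step 4.3. Conclusion.* By Lemma 1(a), given the boxes, the $Y_i$ are independent and $Y_i$ has the law of $Y$ given $X\in c_i$.

Replace them by independent variables with densities $\tilde f_{c_i,N^{-2}}$. This can be done by redrawing $Y_i$ uniformly in its stopped slice if it has one, and in its last-level slice otherwise. The ranks within $T$ can change only if some response in $T$ lies in a stopped slice, or two share a last-level slice. This has probability $\lesssim M/N$.

Set $\psi$ to zero if (A.7) fails or the boxes in $T$ collide. For the new responses its rejection probability is still at least $1/2$. For independent uniform responses it is at most $\exp(-J/8)$. Lemma 2 and the Cauchy–Schwarz inequality give $1/4\le N^4\exp(-J/8)$, a contradiction. ∎

## B. Proof of Theorem 2

**Step 1. Cells that ranks can locate.** Let $K$ be an even integer of order $m/\log m$, with a small enough constant. In $\mathbb R^k$ we define an *anchor law* and $K^k$ cells.

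For $k=1$, the anchor law is uniform on $\{0,\ldots,K\}$. The cells are the open intervals between these atoms.

For $k\ge2$, an anchor is
$$(2a+U,\ 2a+1-U,\ \ldots,\ 2a+1-U),$$
where $a$ is uniform on $\{0,\ldots,3K\}$ and $U$ is independent and uniform on $[0,1]$. The cells are the products $\prod_j(2c_j-1,2c_j)$ with $1\le c_1\le K$ and $2K<c_j\le3K$ for $j\ge2$.

Consider a law that gives weight at least $0.99$ to the anchor law and the rest to the cells, uniformly within each. We claim that, with probability $1-o(1)$ uniformly over such laws, the ranks of $m$ observations identify the anchors and the cell of every other observation.

With probability $1-o(1)$, each atom, or each value of $a$, occurs at least twice. For $k=1$ the anchors are then exactly the tied observations, which proves the claim.

For $k\ge2$, we may also assume three further events:

- at most $m/50$ observations are not anchors;
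- each value of $a$ occurs at most $m/100$ times;
- at least $m/4$ anchors have $K\le a\le2K$.

An observation then lies in a cell exactly when its second rank exceeds its first by more than $m/10$. Sort the anchors by their first coordinate. A new value of $a$ begins exactly when the second coordinate increases. This identifies $a$ for every anchor, and comparisons with the anchors identify the cells.

**Step 2. The laws.** Choose a law $P_0$ for $Y$ and $B_0$ pairs of disjoint sets, all of equal probability and of total probability $q_0\ge1/200$.

- In (R1), use Step 1 with $k=d$. Spread mass $1/200$ evenly over the cells, so that $B_0=K^d/2$.
- In (R2), use the uniform law and $2B_0$ equal intervals, with $B_0=\lfloor\epsilon_1\sqrt m\rfloor$.
- In (R3), use a fair coin, with $B_0=1$.

Put $A_0=K^s$, $\phi=C_3/m$ and
$$n=\big\lfloor\epsilon_2\min\{mA_0^{3/4}B_0^{1/4},\ m^{4/3}A_0^{2/3}B_0^{1/3}\}\big\rfloor .$$
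We take $C_3$ large, and then $\epsilon_1,\epsilon_2$ small. It suffices to treat this $n$, since $n\ge cm^\kappa(\log m)^{-s}$.

Define a random finite measure for $X$, using Step 1 with $k=s$. The anchor law has mass $1$. Independently, each cell is a *mask* of mass $1/(2n)$ with probability $\vartheta=\min\{1/2,n/(1000A_0)\}$. Otherwise it is a *signal cell* of mass $\phi/A_0$.

Under the null, $Y\sim P_0$ independently of $X$. The alternative differs only on signal cells $c$, where $Y$ has density $1+\sigma_c$ with respect to $P_0$. On each pair of sets, $\sigma_c$ takes the values $+1$ and $-1$ in an independent random order. Elsewhere it vanishes. Normalization gives the laws of $(X,Y)$.

With probability $1-o(1)$, the masks have total mass at most $1/200$ and there are at least $A_0/4$ signal cells. Call such an alternative *good*.

**Step 3. Good alternatives have $m(\mu)\le m$.** Let $W$ be the sum of $\sigma_{c(X_i)}(Y_i)$ over the observations in signal cells. Under $\mu$ its mean is at least $C_3q_0/5$. Under $\mu_X\otimes\mu_Y$ its mean is at most $m\phi^2=o(1)$. Both variances are at most $C_3$. For large $C_3$, a threshold on $W$ has both error probabilities below $0.01$.

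By Step 1, in (R1) and (R3) the ranks recover $W$ with probability $1-o(1)$ under both laws.

In (R2), estimate $Y_i$ by its rank divided by $m$. The error is at most $1/m$ plus the Kolmogorov distance of the other responses from the uniform law. This bound is independent of observation $i$ and has mean $O(m^{-1/2})$. The density of $Y_i$ given $X_i$ is at most $2$. So the expected number of signal observations assigned to a wrong interval is $O(C_3B_0/\sqrt m)$, which is below $0.01$ for small $\epsilon_1$.

**Step 4. The two mixtures are close.** Observe a Poisson process whose intensity is $2n$ times the unnormalized measure. It has at least $n$ points with probability $1-o(1)$, so we can apply the given test to $n$ of them chosen at random.

Under either mixture, different cells give independent data. The count in a cell has law
$$\vartheta\,\mathrm{Poi}(1)+(1-\vartheta)\,\mathrm{Poi}(z),\qquad z=2n\phi/A_0 .$$
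Here $z\le1$ for small $\epsilon_2$, because $B_0\le A_0$.

Given $j$ points in a signal cell, the $\chi^2$ divergence of their responses from $P_0^j$ is $E(1+q_0S)^j-1$, where $S$ is the average of $B_0$ independent signs. This vanishes for $j\le1$ and is at most $2^j/B_0$ otherwise. Bound the null probability of each count from below by its mask component. The $\chi^2$ divergence for one cell is then at most
$$\frac{C}{\vartheta B_0}\sum_{j\ge2}\frac{(2z^2)^j}{j!}\le\frac{C'z^4}{\vartheta B_0}.$$
The sum over all cells is at most
$$C''\Big(\frac{n^4}{m^4A_0^3B_0}+\frac{n^3}{m^4A_0^2B_0}\Big).$$
For small $\epsilon_2$, the two mixtures are therefore within $0.05$ in total variation. The average power is at most $\alpha+0.05+o(1)$, so some good alternative has power at most $\alpha+0.1$. ∎

## C. Proof of Theorem 3

By Theorem 1(a), $P_G$ is a valid p-value when $\mathbf x_G$ is independent of $Y$. The Benjamini–Yekutieli rule controls the FDR at level $q$ for valid p-values under any dependence (Benjamini and Yekutieli, 2001, Theorem 1.3). This proves (b).

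If $m(\mu_G)\le m$, Hoeffding's inequality gives
$$\Pr(V_G<J/2)\le\exp(-0.18J)\le\delta/|\mathcal G|.$$
If $V_G\ge J/2$, then $P_G\le2^J(0.01)^{J/2}\le q/|\mathcal G|^2$. This is at most the smallest critical value of the rule, so $G$ is selected. A union bound proves (a).

For (c), put the laws of Section B on one group and let the other covariates be independent noise. Under the null laws every selection is false, so that group is selected with probability at most $q$. The argument of Section B then gives a good alternative under which it is selected with probability at most $q+0.1<1-\delta$. ∎

## D. Technical Lemmas

**Lemma 1.** *Fix a regular grid for a law on $\mathbb R^D$. Let $Q_1,\ldots,Q_N$ be the boxes of $N$ independent observations. Constants may depend on $D$.*

*(a) The set of samples giving an attainable list $(Q_1,\ldots,Q_N)$ is exactly $Q_1\times\cdots\times Q_N$.*

*(b) Let $\nu$ be a probability law with the same one-dimensional marginals, and let $0\le\eta(Q)\le\Lambda\nu(Q)$ for every possible cell $Q$. Let $e$ be the sum of $\eta(Q)$ over the cells generated by $N-1$ pilots. If $N\,Ee\ge C\Lambda$, then $\Pr(e\ge Ee/2)\ge0.99$.*

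*(c) If $0\le h\le\Lambda$, then $W=\sum_ih(Q_i)$ satisfies $\Pr(W>2EW+C\Lambda L)\le N^{-3}$.*

*Proof.* (a) Each side of $Q_i$ is a singleton, has the last level, or contains no other observation. So any slice containing another observation either contains this side or misses it. Moving observation $i$ within $Q_i$ therefore changes no box. Move the observations one at a time.

(b) For a function $F$ of independent variables, let $F_j$ be its value after variable $j$ is resampled. Put $V_+=\sum_jE'(F-F_j)_+^2$, where $E'$ averages over the new value. The Efron–Stein inequality states that $\operatorname{var}F\le EV_+$.

When pilot $j$ is resampled, a cell can disappear only if, in some coordinate, one of two things happens:

1. its side is an open slice, not of the last level, and the new pilot falls in it;
2. its side has level below $1/N$, and $j$ was the only pilot in the parent slice.

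For a given cell, the sum over $j$ of the probabilities of disappearing is thus at most $3D$. For a given $j$, each cell that disappears lies over an open level-$1/N$ slice containing the old or the new pilot. These cells have total $\nu$-mass at most $4D/N$. Hence $V_+\le12D^2\Lambda e/N$ for $F=e$. Chebyshev's inequality proves (b).

(c) Resampling observation $j$ changes at most $2D+1$ boxes, including its own. Indeed, in one coordinate the sides in case 1 are disjoint. In case 2 the parent slice contains exactly the observations $i$ and $j$. This can hold for only one $i$, because the slices containing $j$ are nested.

As in (b), it follows that $V_+\le aW$ for $F=W$, with $a=(2D+1)(3D+1)\Lambda$. Under this condition, Boucheron, Lugosi and Massart (2003, Theorem 5) give
$$\Pr(W>EW+t)\le\exp\{-t^2/(4aEW+2at)\}.$$
Take $t=EW+C\Lambda L$. ∎

**Lemma 2.** *Fix a regular grid for the uniform law on $[0,1]$. Let $1+g_1,\ldots,1+g_N$ be densities that are constant on the last-level slices. Write $g=(g_1,\ldots,g_N)$, and let $g^{(r)}$ be its average over the slices of level $r$. With $\mathcal E$ as in (A.6), assume that*
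$$\int_I\|g^{(r)}\|^2\lesssim\mathcal E(w,r)$$
*for all levels $r\le N^{-1/2}$ and all slices $I$ of level $w\ge r$.*

*Let $T$ be a uniformly random set of $M\le N/L^C$ indices, where $C$ and $N$ are sufficiently large. Let $\mathcal L_T$ be the likelihood ratio, relative to a uniform ranking, of the ranks of independent variables with densities $1+g_i$, $i\in T$. Then $E\mathcal L_T^2\le N^4$, where the expectation is over $T$ and a uniform ranking.*

*Proof.* **Step 1. Symmetrization.** We adapt the randomization method for U-statistics (de la Peña and Giné, 1999).

For $i\in T$ take two independent uniform variables $U_i^0,U_i^1$. Add further uniform variables to make $N-1$ in all. For a rank function $h$ and $S\subseteq T$, put
$$h_S=2^{-M}\sum_{\varepsilon\in\{0,1\}^T}(-1)^{\sum_{i\in S}\varepsilon_i}\,h\big((U_i^{\varepsilon_i})_{i\in T}\big).$$
Parseval's identity gives $\sum_SEh_S^2=Eh^2$. Since $\int g_i=0$,
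$$E\Big[h(U^0)\prod_{i\in T}\{1+g_i(U_i^0)\}\Big]=\sum_{S\subseteq T}2^{|S|}E\Big[h_S\prod_{i\in S}g_i(U_i^0)\Big].$$
Each $h_S$ depends only on the ranks of the $N-1$ variables. Condition on these ranks, apply the Cauchy–Schwarz inequality and take $h=\mathcal L_T$. Then average over $T$, using $\Pr(S\subseteq T)\le(M/N)^{|S|}$. This gives
$$E\mathcal L_T^2\le1+\sum_{k=1}^M\Big(\frac{8M}{N^2}\Big)^k\Sigma_k,\qquad
\Sigma_k=\sum_{a_1<\cdots<a_k}\Big\|E\bigotimes_{j=1}^kg(U_{(a_j)})\Big\|^2. \tag{D.1}$$
Here $U_{(a)}$ are the order statistics, and we used $(N-1)\cdots(N-k)\ge(N/2)^k$.

**Step 2. Decomposing the spacings.** Let $\varphi_t$ be the gamma density with shape $t$ and rate $N$. Put $a_0=u_0=0$, $a_{k+1}=N$, $u_{k+1}=1$ and $t_j=a_{j+1}-a_j$. The order statistics in (D.1) have density
$$\varphi_N(1)^{-1}\prod_{j=0}^k\varphi_{t_j}(u_{j+1}-u_j),$$
and $\varphi_N(1)\ge1$ for large $N$.

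For $v>0$ we have $\varphi_t(v)=N\Pr\{\mathrm{Poi}(Nv)=t-1\}$. Hence
$$\sum_t\varphi_t(v)=N,\qquad \sum_t|\varphi_t'(v)|=\frac NvE|\mathrm{Poi}(Nv)-Nv|\le N\sqrt{N/v}. \tag{D.2}$$

Let $\varphi_t^{(r)}(u,u')$ be the infimum of $\varphi_t(v'-v)$ as $v,v'$ range over the level-$r$ slices of $u,u'$. Write $\varphi_t(u'-u)=\sum_rK_{t,r}(u,u')$, where

- $K_{t,r}=\varphi_t^{(r)}$ for $r=N^{-1/2}$;
- $K_{t,r}=\varphi_t^{(r)}-\varphi_t^{(2r)}$ for $N^{-2}<r<N^{-1/2}$;
- $K_{t,r}=\varphi_t-\varphi_t^{(2r)}$ for $r=N^{-2}$.

These kernels are nonnegative. For $r<N^{-1/2}$, $K_{t,r}(u,u')$ is at most the oscillation of $\varphi_t$ within distance $8r$ of $u'-u$. The total variation of $\varphi_t$ is at most $2N$, so
$$\int K_{t,r}(u,u')\,du'\le C\gamma_r,\qquad \gamma_r=\min(1,rN). \tag{D.3}$$
By (D.2), the sum $K_r=\sum_tK_{t,r}$ is at most $N$. With $x=r\sqrt N$, it also satisfies
$$K_r(u,u')\le CNx/\sqrt{u'-u}\qquad\text{when }u'-u\ge16r. \tag{D.4}$$

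**Step 3. A bound for one spacing.** We claim that, with $x'=r'\sqrt N$,
$$\frac{\gamma_r}{N}\sup_u\int K_r(u,u')\,\|g^{(r\wedge r')}(u')\|^2\,du'\lesssim\sqrt{x/x'}. \tag{D.5}$$

Split the integral by the dyadic size of $u'-u$. By (D.4), the left side is $\lesssim\max_{w\ge r}\omega(w)\mathcal E(w,r\wedge r')$, where
$$\omega(r)=\gamma_r,\qquad \omega(w)=\gamma_r\min(1,x/\sqrt w)\quad(w>r).$$
Using $\gamma_r\le\sqrt{rN}$, $\gamma_rN^{-1/2}\le x$ and $r\le x\le1$, we get
$$\omega w^{1/2}\le x,\qquad \omega w^{1/4}\le x^{1/2},\qquad \omega w^{1/4}N^{-1/2}\le x^{5/4}.$$

If $r'\ge r$, the first and third bounds give $\omega\,\mathcal E(w,r)\le2\sqrt x\le2\sqrt{x/x'}$.

If $r'<r$, note that $N^{-1/2}x'^{-1/4}\le1$. The first two bounds then give $\omega\,\mathcal E(w,r')\le2\sqrt{x/x'}$. This proves (D.5).

**Step 4. Telescoping.** Expand every spacing as in Step 2, and fix the levels $r_0,\ldots,r_k$. There are at most $(CL)^{k+1}$ choices.

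In the resulting integral, $g(u_i)$ can be replaced by $g^{(r_{i-1}\wedge r_i)}(u_i)$. Indeed, either both adjacent kernels are constant in $u_i$ on the slices of that level, or the level is the last one and the two functions agree.

Apply the Cauchy–Schwarz inequality with respect to the measure $\prod_jK_{t_j,r_j}\,du$. Bound the last kernel by $N$ in both factors. By (D.3), the total mass of this measure is at most $N\prod_{j<k}C\gamma_{r_j}$.

In the other factor, sum freely over $t_0,\ldots,t_{k-1}$. Then integrate $u_k,\ldots,u_1$ in turn, using (D.5). The ratios telescope:
$$\prod_{i=1}^k\sqrt{x_{i-1}/x_i}=\sqrt{x_0/x_k}\le N^{3/4}.$$
Summing over the choices of levels, again by the Cauchy–Schwarz inequality, gives
$$\Sigma_k\le N^{k+3}L^{C'(k+1)}$$
for a constant $C'$. Substituting this into (D.1) yields $E\mathcal L_T^2\le N^4$ when $M\le N/L^C$ and $C,N$ are large. ∎
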